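# A Short Convergence Proof for the Block Coordinate Descent Proximal Method for Filtering and Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the two convergence theorems of Raziperchikolaei and Bhat for BCD-prox, their method for learning ODE states and parameters. Read backward in time, the optimality conditions of one iteration bound the objective by a multiple of the squared step length, and convergence follows by summing a geometric series. The proof uses no general theory of block coordinate descent and no Kurdyka–Łojasiewicz hypothesis. It also shows that, for all time steps and proximal weights, every run that does not escape to infinity converges linearly to a global minimizer.

## 1. Introduction

Fitting an ordinary differential equation (ODE) to noisy data requires estimating its states along with its parameters. The BCD-prox method of Raziperchikolaei and Bhat [7] does this by blockwise minimization of the squared residuals of the discretized equation. Their main theorem asserts convergence to a Nash equilibrium, and a companion theorem asserts local convergence to a global minimizer. Both are deduced from the general theory of Xu and Yin [9]. We prove them directly, using the fact that each residual contains its newest state with coefficient one.

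Several lines of earlier work are close to ours. General analyses of proximal block methods rest on the Kurdyka–Łojasiewicz (KL) inequality [1, 9]. The alternative between escape and convergence in our Theorem 1 is modeled on Attouch et al. [1, Theorem 9]. Their result covers many more objectives, but identifies the limit only as a critical point.

The residual objective itself has been studied for known dynamics. Ridout and Judd [8] analyze gradient descent on it for noise reduction. Gonzalez et al. [2] derive a Polyak–Łojasiewicz inequality from its block bidiagonal Jacobian, and Lu et al. [4] treat continuous time. We use the same structure. Our backward recursion is closest to one that Li and Yuan [3, Lemma 3.1] use to bound the multipliers of proximal ADMM. These works do not treat BCD-prox.

Finally, it is a classical idea that geometric decay of an objective confines the iterates to a ball; see Polyak [6] and Oymak and Soltanolkotabi [5]. Our contribution is to combine these ideas into a short proof for BCD-prox. No result of the cited papers is assumed.

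Section 2 defines the algorithm. Section 3 recalls the original theorems and their proof, and Section 4 contains the new proof. Section 5 gives two further applications. The supplementary material shows that escape to infinity can occur.

## 2. Problem and Proposed Proof

Let $T\ge2$. We are given observations $Y=(y_1,\dots,y_T)\in\mathbb R^{dT}$, time steps $\Delta_1,\dots,\Delta_{T-1}>0$, and a vector field
$$f(x,\theta)=f_0(x)+f_1(x)\theta,\qquad x\in\mathbb R^d,\quad\theta\in\mathbb R^p .$$
As in [7], the matrix $f_1(x)$ has full column rank for every $x$. The argument in [7] differentiates $f$ twice, whereas we need only $f\in C^1$. Vector norms are Euclidean and matrix norms are operator norms.

For $X=(x_1,\dots,x_T)$, define the Euler maps, the residuals and the objective by
$$\Phi_i(x,\theta)=x+\Delta_if(x,\theta),\qquad r_i=x_{i+1}-\Phi_i(x_i,\theta),\qquad E(X,\theta)=\sum_{i=1}^{T-1}\|r_i\|^2 .$$
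Put $m=\lfloor T/2\rfloor$ and split $X$ into $x^+=(x_1,\dots,x_m)$ and $x^-=(x_{m+1},\dots,x_T)$. A *Nash equilibrium* is a point where $E$ cannot be lowered by changing just one of $\theta$, $x^-$, $x^+$. Every Euler trajectory has $E=0$. The global minimizers are therefore the zeros of $E$, and each of them is a Nash equilibrium.

Given $\lambda>0$, the iteration analyzed in [7] starts at $X^0=Y$ and computes
$$
\begin{aligned}
\theta^n&=\operatorname*{argmin}_{\theta}\ E(X^{n-1},\theta),\\
(x^-)^n&\in\operatorname*{argmin}_{x^-}\ E((x^+)^{n-1},x^-,\theta^n)+\lambda\|x^--(x^-)^{n-1}\|^2,\\
(x^+)^n&\in\operatorname*{argmin}_{x^+}\ E(x^+,(x^-)^{n},\theta^n)+\lambda\|x^+-(x^+)^{n-1}\|^2 .
\end{aligned}\tag{1}
$$
The last two minima exist by coercivity, and any minimizers may be chosen. The first step is linear least squares with the invertible normal matrix $\sum_i\Delta_i^2f_1(x_i)^\top f_1(x_i)$. Hence $\theta^n=\Theta(X^{n-1})$ for a $C^1$ map $\Theta$ that does not depend on $\lambda$.

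Write $\theta^0=\Theta(Y)$, $E_n=E(X^n,\theta^n)$ and $\ell_n=\|X^n-X^{n-1}\|$. Comparing each minimizer in (1) with the previous value of its block gives
$$E_n+\lambda\ell_n^2\le E_{n-1}.\tag{2}$$
*Our plan is to show that $E_n\le C\ell_n^2$, which turns (2) into geometric decay.* We say that a sequence converges *linearly* if its distance to the limit is $O(q^n)$ for some $q<1$.

## 3. Conceptual Comparison with the Original Proof

Theorem 2 of [7] states that, when all $\Delta_i$ lie below a threshold $\delta$, iteration (1) converges to a Nash equilibrium for an interval of values of $\lambda$. Theorem 3 of [7] adds smoothness and the KL property, and concludes that a run started near a global minimizer converges to a global minimizer. The threshold $\delta$ is chosen so that the following holds.

> **(C)** $E$ is strongly convex in $x^+$ for fixed $(x^-,\theta)$, and strongly convex in $x^-$ for fixed $(x^+,\theta)$.

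The original proof computes the block Hessians at $\Delta_i=0$, evaluates a determinant, and perturbs. It then invokes Theorem 2.3, Corollary 2.7 and Theorem 2.8 of [9], which contain the analysis of limit points and the KL argument.

Two points need care. The perturbation gives a uniform $\delta$ only on a bounded set of pairs $(X,\theta)$. Also, the Nash theorem of [9] describes limit points without asserting that any exist. The main theorem of [7] thus has two readings:

- a *local* reading, for runs that remain in the bounded set for which $\delta$ was chosen;
- a *global* reading, in which (C) holds everywhere and nothing is assumed about the run.

We prove convergence of the whole sequence under both. One cannot discard both conditions and keep only a threshold depending on $f$ and $T$: the supplementary material gives a counterexample to that statement.

Our proof compares the objective directly with the step length. A single inequality then gives the convergence, its rate, and the optimality of the limit.

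## 4. Convergence

Fix $n\ge1$. Let $r_i$ denote the residuals at $(X^n,\theta^n)$, and put
$$A_i=D_x\Phi_i(x_i^n,\theta^n),\qquad v_i=x_i^n-x_i^{n-1},$$
with the conventions $r_0=r_T=0$ and $A_T=0$. The state $x_i$ occurs only in $r_{i-1}$ and $r_i$. Setting the derivative with respect to $x_i$ to zero in (1) gives
$$r_{i-1}=A_i^\top r_i-\lambda v_i\qquad(1\le i\le T,\ i\ne m+1).\tag{3}$$
The index $m+1$ is exceptional because $x_m$ moves after $x_{m+1}$ has been computed. There we get
$$r_m=A_{m+1}^\top r_{m+1}-\lambda v_{m+1}+\Phi_m(x_m^{n-1},\theta^n)-\Phi_m(x_m^n,\theta^n).\tag{4}$$

Let $L\ge1$ bound $\|D_x\Phi_i(\cdot,\theta^n)\|$ on the segment from $x_i^{n-1}$ to $x_i^n$, for every $i<T$. Both (3) and (4) imply
$$\|r_{i-1}\|\le L\|r_i\|+(\lambda+L)\ell_n .$$
Working backward from $r_T=0$, we find $\|r_i\|\le TL^T(\lambda+L)\ell_n$ for all $i$. Hence $E_n\le C\ell_n^2$ with $C=T^3L^{2T}(\lambda+L)^2$, and (2) yields
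$$E_n\le q^2E_{n-1},\qquad q=(1+\lambda/C)^{-1/2}<1.\tag{5}$$

If $\|X^{n-1}\|\le R$ and $E_0\le R$, then $\theta^n=\Theta(X^{n-1})$ lies in a fixed compact set, and $\|X^n\|\le R+\sqrt{R/\lambda}$ by (2). One value of $L$ serves for all such iterations. *Thus (5) holds with a single factor $q_R<1$, independent of $n$ and $Y$, whenever $\|X^{n-1}\|\le R$ and $E_0\le R$.*

It remains to sum the steps.

**Lemma 1.** *Let $k\ge0$, $0<q<1$ and $\varrho=\sqrt{E_k/\lambda}\,/(1-q)$. Suppose that $E_n\le q^2E_{n-1}$ for every $n>k$ with $\|X^{n-1}-X^k\|\le\varrho$. Then $(X^n,\theta^n)$ converges linearly to a zero of $E$.*

*Proof.* We claim that for all $j\ge0$,
$$E_{k+j}\le q^{2j}E_k\qquad\text{and}\qquad\|X^{k+j}-X^k\|\le(1-q^j)\varrho .$$
Both bounds hold at $j=0$. Assume them at $j$. The second lets us apply the hypothesis at $n=k+j+1$. The first, together with (2), gives $\ell_{k+j+1}\le q^j(1-q)\varrho$. So both hold at $j+1$.

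The steps decay geometrically, so $X^n$ converges linearly. So does $\theta^n=\Theta(X^{n-1})$, because $\Theta$ is $C^1$. The limit is a zero of $E$ since $E_n\to0$. ∎

**Theorem 1.** *For any $\Delta_i>0$ and $\lambda>0$, either $\|X^n\|\to\infty$, or $(X^n,\theta^n)$ converges linearly to a zero of $E$.*

*Proof.* If $\|X^n\|\not\to\infty$, choose $R\ge E_0$ such that $\|X^k\|\le R-1$ for infinitely many $k$. Each such $k$ has $E_{k+1}\le q_R^2E_k$, and $E_n$ never increases, so $E_n\to0$. One of these $k$ therefore has $E_k\le\lambda(1-q_R)^2$. Lemma 1 applies with $q=q_R$ and $\varrho\le1$. ∎

We can now prove the two theorems of [7], under their original numbers.

**Theorem 2.** *Iteration (1) converges linearly to a Nash equilibrium of $E$, indeed to a global minimizer, in each of the following cases.*

*(a) The states $X^n$ have a bounded subsequence. Here $\Delta_i>0$ and $\lambda>0$ are arbitrary.*

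*(b) Condition (C) holds everywhere and $0<\lambda\le\lambda_0$, where $\lambda_0>0$ depends on $f$, $Y$ and the $\Delta_i$.*

*Proof.* Part (a) is Theorem 1. For (b), it suffices to show that $X^n$ is bounded.

We first unpack (C). Up to an additive constant, $E$ as a function of $x_m$ equals $g(x_m)-2\langle x_{m+1},\Phi_m(x_m,\theta)\rangle$, where $g$ does not involve $x_{m+1}$. Put $x_{m+1}=\pm tz$, divide by $t$, and let $t\to\infty$. We find that $\langle z,\Phi_m(\cdot,\theta)\rangle$ is both convex and concave for every $z$. So $f$ is affine in $x$, the objective is quadratic in $X$, and each $A_i$ is a continuous function of $\theta$ alone. If $A_m\cdots A_1z=0$, then $E$ is constant along the direction $(z,A_1z,\dots,A_{m-1}\cdots A_1z)$ in $x^+$, which forces $z=0$. Thus $A_1,\dots,A_m$ are invertible for every $\theta$.

The parameter $\theta^1$ does not depend on $\lambda$. By (C), the two state updates of the first iteration solve linear systems that are nonsingular for all $\lambda\in[0,1]$. By continuity, there is a $D$ with $\ell_1\le D$ for all these $\lambda$.

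Suppose that $\|X^{n-1}-Y\|\le2D$, so that $\theta^n$ lies in a compact set independent of $n$ and $\lambda$. Solve (3) forward from $r_0=0$ for $r_1,\dots,r_m$, and backward from $r_T=0$ for the remaining residuals. This gives $E_n\le K\lambda^2\ell_n^2$, with $K\ge1$ independent of $n$ and $\lambda$. By (2),
$$\ell_{n+1}^2\le E_n/\lambda\le K\lambda\,\ell_n^2 .$$
For $\lambda\le\lambda_0=1/(4K)$, induction gives $\ell_n\le2^{1-n}D$ and $\|X^n-Y\|\le2D$ for all $n$. ∎

The second theorem needs neither (C) nor a KL hypothesis.

**Theorem 3.** *Let $\Delta_i>0$ and $\lambda>0$ be arbitrary, and let $(X^*,\theta^*)$ be a global minimizer of $E$. If $Y$ is sufficiently close to $X^*$, then iteration (1) converges linearly to a global minimizer.*

*Proof.* Put $R=\|X^*\|+2$. We have $E_0\le E(Y,\theta^*)$, which tends to $0$ as $Y\to X^*$. For $Y$ close to $X^*$, it follows that $\|Y\|\le R-1$ and $E_0\le\min\{R,\lambda(1-q_R)^2\}$. Lemma 1 applies with $k=0$, $q=q_R$ and $\varrho\le1$. ∎

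## 5. Examples

The proofs are now complete. We illustrate the argument on two settings from the experiments of [7].

**Lorenz-96.** For this model $f_1$ is constant, so $D_x\Phi_i=I+\Delta_iDf_0$. Fix $Y$ and $\lambda>0$. Let $M$ bound $E(Y,0)$ over all time steps $\Delta_i\le1$. Let $q$ be the factor in (5) for $L=2$, and put $\varrho_0=\sqrt{M/\lambda}/(1-q)$. Choose $\delta\in(0,1]$ such that $\delta\|Df_0\|\le1$ on the ball of radius $\|Y\|+2\varrho_0$ about the origin, and let all $\Delta_i<\delta$.

If $\|X^{n-1}-Y\|\le\varrho_0$, then $\|X^n-Y\|\le2\varrho_0$ by (2), so $L=2$ is admissible. Lemma 1 applies with $k=0$. For this nonlinear system, any data and any $\lambda$ therefore give convergence once the time steps are small enough.

**Multistep methods.** The authors of [7] expected their theory to extend to explicit linear multistep schemes. The residuals then have the form $r_i=x_{i+1}-\Phi_i(x_1,\dots,x_i,\theta)$ and remain affine in $\theta$. The scheme starts with an Euler step, so the normal matrix is still invertible and $\Theta$ is $C^1$. Immediately after the block containing $x_i$ is updated, we have
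$$r_{i-1}=\sum_{j=i}^{T-1}(D_{x_i}\Phi_j)^\top r_j-\lambda v_i .$$
After the $x^-$ update, back substitution gives $r_j=O(\ell_n)$ for $j\ge m$. The $x^+$ update changes these residuals by $O(\ell_n)$, and its own equations then give $r_j=O(\ell_n)$ for $j<m$. The constants are uniform when $\|X^{n-1}\|\le R$ and $E_0\le R$. Theorems 1, 2(a) and 3 follow as before. They also hold when all states are updated at once, as in Algorithm 1 of [7], since one back substitution then suffices.

**Conclusion.** The convergence of BCD-prox follows from one backward recursion and one geometric series. The resulting constant $C$ can grow exponentially with $T$, and we have not tried to optimize it. Like the original theorems, ours concern the optimization only, and do not bound the distance from the limit to the true states and parameters.

## Supplementary Material

The following example is not used in the proofs above. It shows that the first alternative of Theorem 1 occurs, even for arbitrarily small time steps.

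**Proposition.** *There is a real analytic $f$ satisfying the assumptions of Section 2 with the following property. For $T=4$ and each common time step $h>0$, there are data $Y$, depending on $h$, such that $\|X^n\|\to\infty$ for every $\lambda>0$.*

*Proof.* For $x=(c,a,w,s,u)\in\mathbb R^5$ and $\theta\in\mathbb R$, let
$$f(x,\theta)=\bigl(0,0,a,0,s\exp(e^w)\bigr)+\theta\,(1,-a,-w,-s,-u).$$
With $H(w)=h\exp(e^w)$, we have $\Phi_i(x,1/h)=(c+1,0,ha,0,sH(w))$.

**An invariant family.** Consider states of the form
$$x_1=(1,a,0,0,0),\quad x_2=(2,0,w,s,0),\quad x_3=(3,0,0,0,u),\quad x_4=(4,0,0,0,0).$$
Put $b=w-ha$ and $\rho=u-sH(w)$. At $\theta=1/h$ the residuals are $r_1=(0,0,b,s,0)$, $r_2=(0,0,0,0,\rho)$ and $r_3=0$. Each $r_i$ is orthogonal to $f_1(x_i)$, so $\Theta(X)=1/h$.

In $E(\cdot,1/h)$, the four displayed entries $a,w,s,u$ occur only in the terms $b^2+s^2+\rho^2$, and these terms contain no other entries. All remaining terms already vanish, so the proximal steps leave the other entries fixed. The family is therefore invariant.

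From now on subscripts count iterations. With $F_n=\rho_n(u_n-\rho_n)e^{w_n}$, the optimality conditions are
$$
\begin{aligned}
u_n-u_{n-1}&=-\rho_{n-1}/(1+\lambda), &\qquad \lambda(a_n-a_{n-1})&=hb_n,\\
\lambda(w_n-w_{n-1})&=F_n-b_n, & \lambda(s_n-s_{n-1})&=\rho_nH(w_n)-s_n .
\end{aligned}
$$

**The data.** Let $\kappa=1+h^{-2}$, and choose $w_0$ with $e^{w_0}\ge\kappa$ and $H(w_0)\ge3$. Set $a_0=w_0/h$, $u_0=3$ and $s_0=3/H(w_0)$. Then $b_0=\rho_0=0$ and $E_0\le1$, so $|\rho_n|\le1$ for all $n$.

**The induction.** We claim that $\rho_n\ge0$, $b_n\ge0$ and $u_{n+1}\ge2$ for all $n$. This holds at $n=0$. Assume it for all indices below $n$. Then $s_nH(w_n)=u_n-\rho_n\ge1$. Since $w=b+ha$, the equation for $a$ shows that
$$b_n<0\ \Longrightarrow\ w_n<w_{n-1}.\tag{6}$$

Suppose that $\rho_n<0$. Then $0<s_n<s_{n-1}$. Also $w_n<w_{n-1}$, by (6) if $b_n<0$ and by the equation for $w$ otherwise. Hence
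$$\rho_n>u_n-s_{n-1}H(w_{n-1})=\frac{\lambda\rho_{n-1}}{1+\lambda}\ge0,$$
a contradiction. So $\rho_n\ge0$ and $F_n\ge0$. If $b_n<0$, the equation for $w$ gives $w_n>w_{n-1}$, contradicting (6). So $b_n\ge0$.

Now put $z_j=(w_j+a_j/h)/\kappa=w_j-b_j/(1+h^2)$. For $1\le j\le n$ we have $z_j\le w_j$, and therefore
$$\lambda\kappa(z_j-z_{j-1})=F_j\ge\rho_je^{z_j}.$$
Using $t\le e^t-1$, we obtain $\rho_j\le\lambda\kappa(e^{-z_{j-1}}-e^{-z_j})$. The sum telescopes, and $z_0=w_0$, so
$$u_{n+1}=3-\frac1{1+\lambda}\sum_{j=1}^n\rho_j\ge3-\kappa e^{-w_0}\ge2 .$$
This proves the claim.

A zero of $E(\cdot,1/h)$ in the invariant family has $s=\rho=0$, and hence $u=0$. The iterates cannot converge to such a point, so Theorem 1 gives $\|X^n\|\to\infty$. ∎
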